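# Global Convergence of the Simplified Dual Neural Network With Unequal Feedback Delays up to the Sharp Bound π/2

Claude

*Autonomous unpublished manuscript*

***Abstract*—Liu and Wang proved that the simplified dual neural network is stable and globally convergent for feasible, strictly convex quadratic programs when the neurons share one time constant and feedback is instantaneous. Here the objective may be any finite strongly convex function, and neuron $i$ has its own time constant $\epsilon_i$ and receives the network output through its own time-invariant delay distribution of mean $\tau_i$. Self-feedback remains instantaneous. For every feasible problem, stability and global convergence are proved whenever $\mathrm{diag}(\tau_i/\epsilon_i)H$ has spectral radius below $\pi/2$, where $H$ is the possibly singular connection matrix. Convergence is exponential for quadratic programs with bounded delays. The constant $\pi/2$ cannot be increased, and for quadratic programs with a common point delay the condition is necessary if all feasible bounds are allowed. A delay margin for the k-winners-take-all (KWTA) network follows.**

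***Index Terms*—Global stability, k-winners-take-all (KWTA), quadratic programming, recurrent neural networks, time delay.**

## I. Introduction

Recurrent neural networks solve optimization problems by letting a circuit settle. The simplified dual neural network of Liu and Wang [1] uses one neuron per inequality constraint. Their main result says that it is Lyapunov stable and that its output reaches the optimum from every initial state. Later work simplified the architecture for special objectives [2] and obtained finite-time convergence with other activation functions [3]. Contraction theory has given exponential and linear-exponential estimates for related networks [4], [5], and a dual network has been run on analog hardware [6]. These analyses assume instantaneous feedback. In a physical or distributed realization, each neuron sees the output with its own lag.

Earlier results on delays fall into three groups. The first gives sufficient conditions for global convergence. It includes delayed projection networks [7], [8], in which the delay is placed differently from here, and asynchronous gradient methods [9], which allow time-varying delays but restrict the step size through the largest delay. The second group treats linearized systems. For congestion control with unequal delays, Johari and Tan [10] conjectured a local stability condition in which each gain is limited only by its own delay. Massoulié [11] proved a version with constant $1$, and Vinnicombe [12] obtained $\pi/2$. For scalar linear equations, a point delay is the worst distribution with a given mean [13]. The third group shows that a linear condition is also global. Peet and Lall [14] did so for a congestion model with one source and one link.

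This paper proves that a condition of Vinnicombe's type is global for the simplified dual neural network. The result holds for every feasible problem, any number of neurons, and arbitrary time-invariant delay distributions of finite mean in the output feedback. Neither independent inequality constraints nor strict complementarity is needed. Theorems 1 and 2 of [1] are the case of a quadratic objective, equal time constants, and zero delay. We know of no earlier global result for this network that reaches the linear threshold.

The proof uses the multiplier method of Zames and Falb [15], [16]. The use of a constant phase is suggested by [12] and by the off-axis circle criterion [17]. The new ingredient is an explicit pair of multipliers, one of which is a fractional derivative. It has no preferred time scale, so it can serve all neurons at once.

Section II sets up the model. Section III proves convergence and sharpness. Section IV treats the KWTA network, and Section V states the limits of the result.

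## II. Model Description

Consider the problem

$$\begin{aligned}&\text{minimize}\quad f(x)=\tfrac12x^TWx+c^Tx+f_0(x)\\&\text{subject to}\quad Ax=b,\qquad l\le Ex\le h.\end{aligned}\tag{1}$$

Here $W$ is symmetric positive definite, $A\in\mathbb R^{m\times n}$ has full row rank ($m=0$ is allowed), $E\in\mathbb R^{p\times n}$, and $f_0:\mathbb R^n\to\mathbb R$ is convex. Bounds may be infinite. The data are constant in time and (1) is assumed feasible, so it has a unique solution $x^*$. Quadratic programming is the case $f_0=0$. As in [1], put

$$M=W^{-1}-W^{-1}A^T(AW^{-1}A^T)^{-1}AW^{-1},\qquad H=EME^T.$$

Since $MWM=M$, the matrix $H$ is positive semidefinite.

Let $X(u)$ be the maximizer in

$$\Phi(u)=\max\{u^TEx-f(x):Ax=b\}.$$

Then $\Phi$ is convex and $\nabla\Phi(u)=EX(u)$. If $f_0=0$, then $X(u)=ME^Tu+X(0)$, which is the output map of [1].

For an increment $\Delta u$ and the corresponding increment $\Delta x$ of $X$, the optimality conditions give $\Delta x^TW\Delta x\le\Delta u^TE\Delta x$. Also $A\Delta x=0$, so $\Delta x=MW\Delta x$, and the Cauchy–Schwarz inequality gives $(\Delta u^TE\Delta x)^2\le(\Delta u^TH\Delta u)(\Delta x^TW\Delta x)$. Hence

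$$\Delta x^TW\Delta x\le\Delta u^TE\Delta x\le\Delta u^TH\Delta u.\tag{2}$$

Thus $X$ is Lipschitz, $\frac12u^THu-\Phi(u)$ is convex, and $\nabla\Phi$ is $\|H\|$-Lipschitz.

Let $g_i$ be the projection onto $[l_i,h_i]$. The Karush–Kuhn–Tucker conditions of (1) reduce to

$$F(u):=-\nabla\Phi(u)+g(\nabla\Phi(u)-u)=0.\tag{3}$$

Because $f$ is finite and the constraints are affine, the solution set $U^*$ of (3) is nonempty, and $X(u^*)=x^*$ for every $u^*\in U^*$ [18, Sec. 28].

Give neuron $i$ a time constant $\epsilon_i>0$ and a probability measure $\mu_i$ on $[0,\infty)$ with finite mean $\tau_i$. The network consists of the

- state equation

$$\epsilon_i\dot u_i=-y_i+g_i(y_i-u_i),\qquad y_i(t)=\int[Ex(t-\sigma)]_i\,\mu_i(d\sigma)\tag{4}$$

- output equation

$$x(t)=X(u(t)).\tag{5}$$

Point delays and cascades of first-order lags are both included. The initial history is any bounded continuous function on $(-\infty,0]$. The right-hand side is globally Lipschitz in the supremum norm, so there is a unique solution, of class $C^1$ on $[0,\infty)$. The equilibria are the points of $U^*$.

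With $\rho$ denoting the spectral radius, our condition is

$$\rho(\Gamma H)<\frac\pi2,\qquad\Gamma=\mathrm{diag}(\tau_i/\epsilon_i).\tag{6}$$

Table I compares the closest results.

TABLE I
SCOPE OF RELATED CONVERGENCE RESULTS

| System | Delays | Conclusion | Reference |
|---|---|---|---|
| Simplified dual network | none | global | [1] |
| Congestion control, any topology | unequal | local | [11], [12] |
| Congestion control, one source and link | one | global | [14] |
| Simplified dual network | unequal, distributed | global | this paper |

## III. Convergence Analysis

Three lemmas prepare the main theorem. For $\alpha>0$ and a signal $r$ on $[0,T]$, define $K_\alpha r=r-r_\alpha$, where $\dot r_\alpha=\alpha(r-r_\alpha)$ and $r_\alpha(0)=0$. This causal filter has transfer function $s/(s+\alpha)$. The first lemma is a finite-horizon form of Zames–Falb positivity, adapted to the leak in (4).

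*Lemma 1:* Let $\chi$ be a closed convex function with $\chi\ge\chi(0)=0$, and let $\epsilon\ge0$. Let $r,\xi$ be continuous on $[0,T]$ with $\xi(t)\in\partial\chi(r(t))$. Let $\zeta$ be Lipschitz with $\zeta(0)=0$ and $\zeta+\epsilon\dot\zeta=\xi$ almost everywhere. Then

$$\int_0^T\dot\zeta^Tr\,dt\ge0,\qquad\int_0^T\dot\zeta^TK_\alpha r\,dt\ge0\quad(\alpha>0).$$

*Proof:* The conjugate satisfies $\chi^*\ge\chi^*(0)=0$. Since $\chi(r)+\chi^*(\xi)=r^T\xi$, both terms are bounded.

If $\phi\ge\phi(0)=0$ is closed and convex, $\phi(z(t))$ is bounded, $\dot w=\alpha(z-w)$, and $w(0)=0$, then

$$\phi(w(T))+\alpha\int_0^T\phi(w)\,dt\le\alpha\int_0^T\phi(z)\,dt.\tag{7}$$

For differentiable $\phi$ this is the integrated gradient inequality. The general case follows by monotone convergence of the Moreau envelopes.

By (7) and the subgradient inequality,

$$\chi(r_\alpha(T))\le\int_0^T\xi^T\dot r_\alpha\,dt,\qquad\chi^*(\zeta(T))\le\int_0^Tr^T\dot\zeta\,dt.$$

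For the second bound, use rate $1/\epsilon$ in (7) if $\epsilon>0$. If $\epsilon=0$, sum the subgradient inequalities for $r\in\partial\chi^*(\zeta)$ over a partition and refine it. The second bound proves the first claim.

The Fenchel–Young inequality now gives

$$\begin{aligned}0&\le\chi(r_\alpha(T))+\chi^*(\zeta(T))-\zeta(T)^Tr_\alpha(T)\\&\le\int_0^T\big[(\xi-\zeta)^T\dot r_\alpha+\dot\zeta^T(r-r_\alpha)\big]dt=(1+\alpha\epsilon)\int_0^T\dot\zeta^TK_\alpha r\,dt.\end{aligned}$$

□

We next define the multipliers. Put

$$\beta=\arctan(\pi/2)=1.0038\ldots,\qquad\gamma=2\beta/\pi=0.6390\ldots,$$

so that $\sin\beta=0.8435\ldots$ and $\cos\beta=0.5370\ldots$. Choose $q_1,q_2>0$ with

$$1+q_2^2=(1+q_1^2)^3,\qquad3\arctan q_1-\arctan q_2=2\pi-\pi/\gamma=1.3674\ldots.\tag{8}$$

When $q_2$ is determined by the first equation, the left side of the second is $1.3636\ldots$ at $q_1=1.25$ and $1.3716\ldots$ at $q_1=1.26$. We may therefore fix a solution with

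$$1.25<q_1<1.26,\qquad3.97<q_2<4.05.\tag{9}$$

Using principal branches, define

$$Y(s)=s^\gamma,\qquad Z(s)=s^\gamma(1+q_2s)^{\gamma/2}(1+q_1s)^{-3\gamma/2}.$$

*Lemma 2:* Each of $Y$ and $Z$ has the form $\int_0^\infty\frac{s}{s+\alpha}\,\nu(d\alpha)$ with a nonnegative measure $\nu$. For $Z$ the measure is finite, and $|Z|^2\le\nu((0,\infty))\operatorname{Re}Z$ on the imaginary axis.

*Proof:* The function $Z(s)/s$ is analytic off $(-\infty,0]$ and vanishes at infinity. Its singularities on the cut have exponents $\gamma-1$ and $-3\gamma/2$, both greater than $-1$. Cauchy's formula on a keyhole contour gives the representation with density $\operatorname{Im}Z(-\alpha+j0)/(\pi\alpha)$, where $j^2=-1$.

The argument of $Z(-\alpha+j0)$ is $\pi\gamma$ for $\alpha<1/q_2$, is $3\pi\gamma/2<\pi$ for $1/q_2<\alpha<1/q_1$, and is zero afterwards. So the density is nonnegative and integrable. The same argument for $Y$ gives the density $\alpha^{\gamma-1}\sin(\pi\gamma)/\pi$.

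The last claim follows from the Cauchy–Schwarz inequality, since $|s/(s+\alpha)|^2=\operatorname{Re}[s/(s+\alpha)]$ for imaginary $s$. □

*Lemma 3:* Let $\mu$ be a probability measure on $[0,\infty)$ with mean at most $\pi/2$, and let $\hat\mu(s)=\int e^{-s\sigma}\mu(d\sigma)$. For $s=j\omega\ne0$,

$$|Y-Z\hat\mu|^2\le4\omega^2\operatorname{Re}(Y/s)\operatorname{Re}Z.\tag{10}$$

*Proof:* By conjugation we may assume $\omega>0$. Write $Y=\omega^\gamma e^{j\beta}$ and $Z=Ye^{\eta-j\varphi}$, where

$$\eta=\frac\gamma4\log\frac{1+q_2^2\omega^2}{(1+q_1^2\omega^2)^3},\qquad\varphi=\frac\gamma2\big(3\arctan q_1\omega-\arctan q_2\omega\big).$$

By (8), $\eta(1)=0$ and $\varphi(1)=2\beta-\pi/2=0.4369\ldots$. With $z=e^{-j\varphi}\hat\mu$, inequality (10) reads

$$J:=\frac{|1-e^\eta z|^2}{4e^\eta}\le G:=\omega\sin\beta\cos(\beta-\varphi).$$

Put $\delta=\sinh(\eta/2)$, $\theta=\pi(\omega-1)/2$, and $\psi=\varphi-\varphi(1)$.

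*Bounds on the phase.* We have

$$\varphi'=\frac\gamma2\left[\frac{3q_1}{1+q_1^2\omega^2}-\frac{q_2}{1+q_2^2\omega^2}\right]<\frac\pi2,\qquad\varphi''=\gamma\omega\left[\frac{q_2^3}{(1+q_2^2\omega^2)^2}-\frac{3q_1^3}{(1+q_1^2\omega^2)^2}\right].$$

The ratio $(1+q_1^2\omega^2)/(1+q_2^2\omega^2)$ decreases, so $\varphi''$ changes sign at most once, from positive to negative. Substitution of (9) gives

$$\varphi'(0)>-0.1,\qquad\varphi'(\tfrac13)>0.55,\qquad\varphi'(1)>0.39,$$
$$\varphi''(\tfrac13)>0,\qquad0.08<\varphi(\tfrac13)<0.1,\qquad\varphi(\tfrac32)<0.6.$$

Hence $\varphi$ is convex on $[0,\frac13]$ and $|\varphi|\le0.3\omega$ there. Also $\varphi'>0.39$ on $[\frac13,1]$. Since $\varphi'\to0$ at infinity, $\varphi$ increases on $[\frac13,\infty)$, with limit $\beta$.

*Bounds on the modulus.* As a function of $\omega^2$, $(1+q_1^2\omega^2)^3$ is convex and agrees with $1+q_2^2\omega^2$ at $0$ and $1$. So $\eta\ge0$ for $\omega\le1$ and $\eta\le0$ for $\omega\ge1$.

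On $(0,\frac13]$, the inequality $\log(1+t^2)\le t$ gives $\eta\le0.65\omega$, and so $\delta^2\le0.11\omega^2$. On $[\frac13,\frac32]$,

$$-\eta'=\frac\gamma2\left[\frac{3q_1^2\omega}{1+q_1^2\omega^2}-\frac{q_2^2\omega}{1+q_2^2\omega^2}\right]\le\frac\gamma2(1.89-0.648)<0.4,$$

because the first fraction is at most $3q_1/2$ and the second is smallest at $\omega=\frac32$. Thus $|\eta|\le0.4|\omega-1|$ and $\delta^2\le\theta^2/60$ on this interval.

*Reduction to the mean.* The function $S(t)=\sin(\min\{t,\pi\}/2)$ is concave and nondecreasing on $[0,\infty)$. By Jensen's inequality,

$$\tfrac12|1-z|\le\int S(|\varphi|+\omega\sigma)\,\mu(d\sigma)\le S_0:=S(|\varphi|+\pi\omega/2).\tag{11}$$

Direct expansion gives

$$J=\tfrac14|1-z|^2+\delta^2+\tfrac14(1-e^\eta)(1-|z|^2).\tag{12}$$

Since $|z|\le1$, it follows that $J\le S_0^2+\delta^2$ for $\omega\le1$.

On $[\frac13,\frac32]$ we have $S_0=\sin(\beta+\frac{\theta+\psi}2)$, so $S_0^2=\sin(\beta+\theta)\sin(\beta+\psi)+\sin^2\frac{\theta-\psi}2$. Moreover $\cos(\beta-\varphi)=\sin(\beta+\psi)$ and $\omega\sin\beta=\sin\beta+\theta\cos\beta$. On this interval, therefore,

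$$G-S_0^2=\cos(\beta-\varphi)\big[(1-\cos\theta)\sin\beta+(\theta-\sin\theta)\cos\beta\big]-\sin^2\frac{\theta-\psi}2.\tag{13}$$

Four cases remain.

*Case 1: $\omega\le\frac13$.* Here

$$J\le\tfrac14(0.3+\pi/2)^2\omega^2+0.11\omega^2\le\omega/3,\qquad G\ge\omega\sin\beta\cos(\beta+0.1)>0.37\omega.$$

*Case 2: $\frac13\le\omega<1$.* Here $-\pi/3\le\theta<0$, $0.24\le\psi/\theta\le1$, and $\cos(\beta-\varphi)\ge\cos(\beta-0.08)>0.6$. By Taylor's inequalities, the bracket in (13) is at least

$$\theta^2\left[\Big(\frac12-\frac{\pi^2}{216}\Big)\sin\beta-\frac\pi{18}\cos\beta\right]\ge0.289\,\theta^2.$$

Thus $G-S_0^2\ge(0.6\cdot0.289-0.76^2/4)\theta^2\ge\theta^2/60\ge\delta^2$, so $G\ge J$.

*Case 3: $1\le\omega\le\frac32$.* Here $0\le\psi\le\theta\le\pi/4$ and $\cos(\beta-\varphi)\ge\sin\beta$. By (13),

$$G-S_0^2\ge(2\sin^2\beta-1)\sin^2(\theta/2)\ge\theta^2/12.$$

Apply the triangle inequality to the integral defining $z$, and then (12) to each point delay. With (11), this gives

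$$\sqrt J\le\int\sqrt{S(\varphi+\omega\sigma)^2+\delta^2}\;\mu(d\sigma)\le S_0+\frac{\delta^2}{2S(\varphi(1))}\le S_0+2.4\,\delta^2.$$

Since $\delta^2<0.02$, we get $J\le S_0^2+5\delta^2\le S_0^2+\theta^2/12\le G$.

*Case 4: $\omega\ge\frac32$.* The quantity

$$|Z(j\omega)|^{4/\gamma}=\Big(\frac{\omega^2}{1+q_1^2\omega^2}\Big)^2\frac{1+q_2^2\omega^2}{1+q_1^2\omega^2}$$

is increasing and equals $1$ at $\omega=1$. Hence $1\ge e^\eta\ge\omega^{-\gamma}\ge1/\omega$, and

$$J\le\frac{(1+e^\eta)^2}{4e^\eta}\le\frac{(1+\omega)^2}{4\omega}\le\frac{25}{36}\,\omega<\omega\sin^2\beta\le G.$$

□

*Theorem 1:* Let (1) be feasible and let (6) hold. There is a constant $C$, depending only on $H$, the $\epsilon_i$, and the $\tau_i$, such that every solution of (4), (5) and every $u^*\in U^*$ satisfy

$$\sup_{t\ge0}|u(t)-u^*|+\|\dot u\|_{L^2(0,\infty)}\le C\sup_{t\le0}|u(t)-u^*|.\tag{14}$$

In particular, every equilibrium is Lyapunov stable. Moreover, $u(t)$ converges to an equilibrium and $x(t)\to x^*$.

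*Proof:* By (6), we can choose $\theta_i>2\tau_i/\pi$ and $\kappa\in(0,1)$ with $\rho(\mathrm{diag}(\theta_i/\epsilon_i)H)\le\kappa^2$. Then

$$H\preceq\Lambda:=\mathrm{diag}(\lambda_i),\qquad\lambda_i=\kappa^2\epsilon_i/\theta_i.$$

Fix $u^*\in U^*$, and put $y^*=Ex^*$ and $R=\sup_{t\le0}|u(t)-u^*|$. The constant $C$ may change from line to line.

*Step 1: Signals starting from rest.* Let $\tilde u=0$ for $t<0$. For $t\ge0$ define

$$\tilde u_i=u_i-u_i^*-(u_i(0)-u_i^*)e^{-t/\epsilon_i},\qquad r_i=y_i^*-g_i(y_i-u_i).$$

Put $v=\nabla\Phi(u^*+\tilde u)-y^*$, which vanishes for $t\le0$. The difference $\Delta=\nabla\Phi(u)-y^*-v$ is bounded by $CR$ for $t<0$ and by $CRe^{-t/\max_i\epsilon_i}$ for $t\ge0$. Equation (4) becomes

$$r_i=d_i-\epsilon_i\dot{\tilde u}_i-\mu_i*v_i,\qquad d_i=(u_i(0)-u_i^*)e^{-t/\epsilon_i}-\mu_i*\Delta_i.\tag{15}$$

The tail $\bar\mu_i(t)=\mu_i((t,\infty))$ is at most $1$ and has integral $\tau_i$. Hence $\Delta_i$, $\mu_i*\Delta_i$, and $d_i$ have norm at most $CR$ in both $L^1(0,\infty)$ and $L^2(0,\infty)$.

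Define $\chi_i(r)=-u_i^*r$ if $y_i^*-r\in[l_i,h_i]$, and $\chi_i(r)=+\infty$ otherwise. The number $y_i-u_i-g_i(y_i-u_i)=-(u_i+\epsilon_i\dot u_i)$ is normal to $[l_i,h_i]$ at $y_i^*-r_i$. Therefore

$$\tilde u_i+\epsilon_i\dot{\tilde u}_i=u_i+\epsilon_i\dot u_i-u_i^*\in\partial\chi_i(r_i).\tag{16}$$

By (3), $0\in\partial\chi_i(0)$, so $\chi_i\ge\chi_i(0)=0$.

Next let $\Psi(z)=\Phi(u^*+z)-\Phi(u^*)-z^Ty^*\ge0$. By (2), $\frac12z^T\Lambda z-\Psi(z)$ is convex. By the duality between smoothness and strong convexity [19, Th. 18.15], $\chi_0(v)=\Psi^*(v)-\frac12v^T\Lambda^{-1}v$ is closed and convex. Since $v=\nabla\Psi(\tilde u)$,

$$\tilde u-\Lambda^{-1}v\in\partial\chi_0(v).\tag{17}$$

Taking $\tilde u=0$ shows that $\chi_0\ge\chi_0(0)=0$.

*Step 2: A fractional energy estimate.* Fix $T>0$. Let $P_i,Q_i,D_i$ be the Fourier transforms of $\dot{\tilde u}_i,\dot v_i,d_i$, each set to zero outside $[0,T]$. These transforms are bounded and square integrable. Apply Lemma 1 to (16), and to (17) with $\epsilon=0$. By causality and Plancherel's theorem, with $s=j\omega$,

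$$\operatorname{Re}\int\bar P_i\,\frac{s}{s+\alpha}\Big(D_i-\epsilon_iP_i-\frac{\hat\mu_iQ_i}s\Big)d\omega\ge0,\tag{18}$$

$$\sum_i\operatorname{Re}\int\Big(\bar P_i-\frac{\bar Q_i}{\lambda_i}\Big)\frac{s}{s+\alpha}\,\frac{Q_i}s\,d\omega\ge0.\tag{19}$$

Put $Z_i(s)=\theta_i^{-\gamma}Z(\theta_is)$. Integrate (18) in $\alpha$ against the measure representing $Z_i$, and (19) against the measure representing $Y$. Fubini's theorem applies, because the first measure is finite and both satisfy

$$\int\frac{\nu(d\alpha)}{|j\omega+\alpha|}\le\sqrt2\int\frac{\nu(d\alpha)}{|\omega|+\alpha}\le C|\omega|^{\gamma-1}.$$

Let $B_i=\epsilon_i\operatorname{Re}Z_i\,|P_i|^2+\lambda_i^{-1}\operatorname{Re}(Y/s)\,|Q_i|^2$. Adding the integrated inequalities gives

$$\sum_i\int B_i\,d\omega\le\sum_i\int\Big(\frac{|Y-Z_i\hat\mu_i|}{|\omega|}|P_i||Q_i|+|Z_i||P_i||D_i|\Big)d\omega.\tag{20}$$

Now apply Lemma 3 at $\theta_is$ to the distribution of $\sigma/\theta_i$ under $\mu_i$. Since $\theta_i^{-\gamma}Y(\theta_is)=Y(s)$ for every $i$,

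$$\frac{|Y-Z_i\hat\mu_i|^2}{\omega^2}\le4\theta_i\operatorname{Re}(Y/s)\operatorname{Re}Z_i=4\kappa^2\,\frac{\epsilon_i}{\lambda_i}\operatorname{Re}(Y/s)\operatorname{Re}Z_i.$$

So the first term on the right of (20) is at most $\kappa B_i$. By Lemma 2, the second is at most $C\sqrt{B_i}\,|D_i|$. Hence $\sum_i\int B_i\,d\omega\le CR^2$. As $\operatorname{Re}(Y/s)=|\omega|^{\gamma-1}\sin\beta$, we obtain, uniformly in $T$,

$$\sum_i\int|\omega|^{\gamma-1}|Q_i|^2d\omega\le CR^2.\tag{21}$$

*Step 3: The velocity.* Let $e_i=v_i-\mu_i*v_i$. On $[0,T]$ it agrees with the inverse transform of $(1-\hat\mu_i)Q_i/s$. Also

$$|1-\hat\mu_i|^2/\omega^2\le\min\{\tau_i^2,4/\omega^2\}\le C|\omega|^{\gamma-1}.$$

Thus (21) gives $\|e\|_{L^2}\le CR$. The first inequality of Lemma 1, applied to (16) and combined with (15), yields

$$\sum_i\epsilon_i\int_0^T\dot{\tilde u}_i^2\,dt+\Psi(\tilde u(T))\le\int_0^T\dot{\tilde u}^T(d+e)\,dt.$$

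Therefore $\|\dot{\tilde u}\|_{L^2}\le CR$, and so $\|\dot u\|_{L^2}\le CR$.

*Step 4: Stability.* Define

$$k_i(t)=\int_0^\infty\bar\mu_i(\sigma)v_i(t-\sigma)\,d\sigma,\qquad w_i=\epsilon_i\tilde u_i-k_i,\qquad V=\sum_i\frac{w_i^2}{2\epsilon_i}.$$

Then $V(0)=0$, $\dot k_i=e_i$, and $\dot w_i=\epsilon_i\dot{\tilde u}_i-e_i=d_i-v_i-r_i$. In particular, $\|\dot w\|_{L^2}\le CR$.

Monotonicity in (16) and (17) gives $-\tilde u_ir_i\le\epsilon_i\dot{\tilde u}_ir_i$ and $\tilde u^Tv\ge v^T\Lambda^{-1}v$. Consequently,

$$\dot V+v^T\Lambda^{-1}v\le\sum_i\Big(\tilde u_id_i+\epsilon_i\dot{\tilde u}_ir_i-\frac{k_i\dot w_i}{\epsilon_i}\Big).\tag{22}$$

Let $N_T=\sup_{[0,T]}|w|+\|v\|_{L^2(0,T)}$. On $[0,T]$, Young's convolution inequality gives

$$\|k\|_{L^2}+\sup|k|+\sup|\tilde u|\le CN_T,$$

and $\|r\|_{L^2}\le N_T+CR$. So the right side of (22) has $L^1(0,T)$ norm at most $CR(R+N_T)$. Integration gives $N_T^2\le CR(R+N_T)$, whence $N_T\le CR$ for all $T$. This proves (14).

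*Step 5: Convergence.* We finish with Opial's argument [20]. The right side of (22) is now integrable on $(0,\infty)$ and $V\ge0$, so $V$ has a limit. Each $k_i$ is a convolution of two $L^2$ functions and therefore tends to zero. It follows that

$$\lim_{t\to\infty}\sum_i\epsilon_i(u_i(t)-u_i^*)^2\quad\text{exists for every }u^*\in U^*.\tag{23}$$

By (3) and (4),

$$|F_i(u)|\le\epsilon_i|\dot u_i|+2\,|y_i-[\nabla\Phi(u)]_i|.\tag{24}$$

The last difference equals $\mu_i*\Delta_i-\Delta_i-e_i$, so $F(u(\cdot))\in L^2$. Since $u$ is bounded, it has a cluster point in $U^*$. By (23), $u$ converges to that point. Continuity of $X$ gives $x(t)\to x^*$. □

The next result follows the error-bound approach of Luo and Tseng [21].

*Theorem 2:* In Theorem 1, suppose also that $f_0=0$ and that every $\mu_i$ is supported in a bounded interval $[0,\bar\tau]$. Then there is $\lambda_0>0$, independent of the initial history, such that

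$$|u(t)-u(\infty)|+|x(t)-x^*|=O(e^{-\lambda_0t}).$$

The implied constant may depend on the history.

*Proof:* The map $F$ is piecewise affine. By Robinson's theorem [22], there are $K,\delta_0>0$ such that $\operatorname{dist}(u,U^*)\le K|F(u)|$ whenever $|F(u)|\le\delta_0$. By Theorem 1 and (24), for all large $t$,

$$\operatorname{dist}(u(t),U^*)\le C\Big(|\dot u(t)|+\int_{t-\bar\tau}^t|\dot u|\Big).$$

Only the history on $[t-\bar\tau,t]$ affects the future. Apply (14) from time $t$, with $u^*$ the equilibrium nearest to $u(t)$. For $I(t)=\int_t^\infty|\dot u|^2$ this gives

$$I(t)\le C\Big(|\dot u(t)|^2+\int_{t-\bar\tau}^t|\dot u|^2\Big).$$

Integration over $[t,t+1]$ yields $I(t+1)\le C'[I(t-\bar\tau)-I(t+1)]$, with $C'$ independent of the history. Thus $I$ eventually contracts by the factor $C'/(1+C')$ over each interval of length $1+\bar\tau$. Finally, $|u(t)-u(\infty)|\le\sum_{i\ge0}I(t+i)^{1/2}$, and $X$ is Lipschitz. □

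*Theorem 3:* Let $f_0=0$, and let each $\mu_i$ be the point mass at $\tau_i$.

1) Suppose all $\tau_i$ are equal. For any fixed $W,c,A,b,E$, and $\epsilon_i$, the network is stable and globally convergent for all feasible bounds $l,h$ if and only if (6) holds.

2) Let the $\tau_i$ be arbitrary, and fix $\lambda_1,\ldots,\lambda_p>0$. The network is stable and globally convergent for all feasible problems with $H\preceq\mathrm{diag}(\lambda_i)$ if and only if $\tau_i\lambda_i<\pi\epsilon_i/2$ for every $i$.

*Proof:* Sufficiency follows from Theorem 1, since $\rho(\Gamma H)$ is the largest eigenvalue of $\Gamma^{1/2}H\Gamma^{1/2}$.

For necessity, take $u^*$ with positive entries, $l=EX(u^*)$, and any $h>l$. The problem is feasible and $u^*$ is an equilibrium. Near $u^*$ every $g_i$ is saturated, so

$$\epsilon_i\dot u_i(t)=-[H(u(t-\tau_i)-u^*)]_i.\tag{25}$$

In part 1), let $\tau$ be the common delay, $\lambda$ the largest eigenvalue of $\mathrm{diag}(\epsilon_i)^{-1}H$, and $\xi$ a real eigenvector. In part 2), take $m=0$, $E=I$, and $W^{-1}=\mathrm{diag}(\lambda_i)$. For an index $i$ violating the condition, let $\xi$ be the $i$th unit vector, $\lambda=\lambda_i/\epsilon_i$, and $\tau=\tau_i$.

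In both cases $\lambda\tau\ge\pi/2$. Choose $\theta\in[\pi/2,\pi)$ with $\lambda\tau=\theta e^{-\theta\cot\theta}/\sin\theta$. Then $s=(-\theta\cot\theta+j\theta)/\tau$ solves the classical characteristic equation $s+\lambda e^{-s\tau}=0$. Hence $u^*+\delta\operatorname{Re}(e^{st})\xi$ solves (25) for every real $\delta$.

If $\lambda\tau>\pi/2$, then $\operatorname{Re}s>0$ and $u^*$ is unstable. If $\lambda\tau=\pi/2$, a small $\delta\ne0$ gives a periodic solution of the network. Its output is nonconstant because $H\xi\ne0$. □

*Remark 1:* Since $H\preceq\mathrm{diag}(\sum_k|H_{ik}|)$, condition (6) holds whenever

$$\epsilon_i>\frac2\pi\,\tau_i\sum_k|H_{ik}|,\qquad i=1,\ldots,p.\tag{26}$$

Each neuron can therefore be tuned from its own weights and its own mean delay. A long delay at one neuron does not force the others to slow down.

As an illustration, the four-variable example of [1, Sec. III] has

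$$H=\frac1{1719}\begin{bmatrix}80&-156\\-156&648\end{bmatrix},\qquad\rho(H)=0.4002\ldots.$$

For identical neurons with a point delay, the exact margin over all feasible bounds is $\tau/\epsilon<3.924\ldots$. By (26), any delay distributions with $\tau_1\le11.4\,\epsilon_1$ and $\tau_2\le3.35\,\epsilon_2$ are also admissible, whatever the ratio $\epsilon_1/\epsilon_2$.

## IV. KWTA Application

### A. Formulation

Let $v\in\mathbb R^n$ now denote the inputs, with ordered entries $v_{(1)}\ge\cdots\ge v_{(n)}$. Let $1\le k<n$ and $a>0$. The KWTA network of [1] corresponds to

$$\text{minimize}\quad\tfrac a2x^Tx-v^Tx\qquad\text{subject to}\quad\mathbf 1^Tx=k,\quad0\le x\le\mathbf 1.$$

Here $H=M=(I-\mathbf 1\mathbf 1^T/n)/a$ and $X(u)=M(u+v)+(k/n)\mathbf 1$.

### B. Delay Margin

*Theorem 4:* Suppose $v_{(k)}-v_{(k+1)}\ge a$ and $\tau_i<\pi a\epsilon_i/2$ for every $i$. Then the network is stable, and from every initial history its output tends to the indicator vector of the $k$ largest inputs. Conversely, suppose the gap exceeds $a$ and all neurons have time constant $\epsilon$ and point delay $\tau\ge\pi a\epsilon/2$. Then the network has an unstable equilibrium or a nonconstant periodic output.

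*Proof:* Let $x^*$ be the indicator vector. Choose $y\in[v_{(k+1)},v_{(k)}-a]$ and put $u^*=ax^*-v+y\mathbf 1$. Then $X(u^*)=x^*$, with $u_i^*\le0$ for winners and $u_i^*\ge0$ for losers. So (3) holds. Since $H\preceq I/a$, Theorem 1 gives the first claim.

If the gap exceeds $a$, take $y$ in the interior of its interval. All $g_i$ are then saturated near $u^*$, so (25) holds. The largest eigenvalue of $H$ is $1/a$, and the proof of Theorem 3 applies. □

The margin does not depend on $n$ or $k$.

## V. Concluding Remarks

For feasible problems of the form (1), the simplified dual neural network remains stable and globally convergent under unequal time constants and unequal distributed feedback delays whenever $\rho(\Gamma H)<\pi/2$. Only the mean delays enter this condition, and the constant is optimal. For quadratic programs with bounded delays, convergence is exponential.

The result assumes one time-invariant delay distribution per neuron and undelayed self-feedback. For a fixed $H$ with unequal or distributed delays, (6) is not claimed to be necessary. Time-varying delays require a smaller constant, since the threshold is $3/2$ already for a scalar linear equation [23]. The sharp constant for the network in that case is not determined here.
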